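# Approximation of EPMC for ridge type linear discriminant analysis in high-dimensional non-normal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the misclassification probability of ridge type linear discriminant analysis for two populations that need not be normal, have a common covariance matrix, have independent components, or have concentrated norms. We assume comparable sample sizes, a dimension $p$ at least of the order of the total sample size $N$, bounds on the covariance matrices and the ridge parameter, sufficiently many moments of linear projections, and a small-ball condition. The conditional misclassification probability is then approximated by an explicit normal mixture with error $O(N^{-1/2+\varepsilon})$, uniformly in $p$ and in the distance between the means. The approximation depends on the samples only through two harmonic means. Replacing them by constants keeps it consistent when $p=o(N^2)$. This range cannot be enlarged: for certain scale mixtures of normal distributions, the conditional misclassification probability has a non-degenerate limit law when $p/N^2$ tends to a positive or infinite limit.

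*AMS subject classification.* 62H30, 62E17.

*Key words and phrases.* Expected probability of misclassification, high-dimensional data, ridge type estimator, non-normal population, Stein's method.

## §1. Introduction

Let $\Pi_1,\Pi_2$ be $p$-variate populations with means $\mu_i$ and positive definite covariance matrices $\Sigma_i$, and put $\delta=\mu_1-\mu_2$. Independent samples $x_{ij}$, $j=1,\dots,N_i$, are drawn from $\Pi_i$. Write $N=N_1+N_2$, $n=N-2$ and
$$\bar x_i=N_i^{-1}\sum_jx_{ij},\qquad S=n^{-1}\sum_{i,j}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)'.$$
Ridge type linear discriminant analysis (RTLDA) assigns a new observation $x$ to $\Pi_1$ when
$$W_r=(\bar x_1-\bar x_2)'(S+\hat\lambda I)^{-1}\{x-\tfrac12(\bar x_1+\bar x_2)\}>0,\tag{1.1}$$
and to $\Pi_2$ otherwise. We let $\hat\lambda$ be either a positive constant or a positive constant times $\hat a_1=\operatorname{tr}S/p$, and put $\lambda=E\hat\lambda$. The constant may depend on $n$ and $p$, and the rule may be defined arbitrarily if $\hat\lambda=0$. This includes the empirical Bayes choice of Srivastava and Kubokawa (2007),
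$$\hat\lambda=\sqrt p\,\hat a_1/n.\tag{1.2}$$
The conditional probability of misclassification and its expectation, the EPMC, are
$$ce(2|1)=\Pr(W_r\le0\mid x\in\Pi_1,\ \text{samples}),\qquad e(2|1)=E[ce(2|1)].$$

For normal populations with a common covariance matrix, Hyodo (2009) gave an explicit $\xi$ such that $ce(2|1)-\Phi(\xi)\to0$ in probability under (1.2). He assumed $n=O(p^a)$ with $a<1/2$, and $\delta'\delta$ of order $p$. With growing samples, both terms then tend to zero.

Most later work takes $p$ and $N$ of the same order. Kubokawa, Hyodo and Srivastava (2013) obtained a second-order expansion for $p<N$. Dobriban and Wager (2018) and Wang and Jiang (2018) found the limit for a fixed ridge parameter. Y. Zhang et al. (2025) proved an error bound $O(N^{-1/2+\varepsilon})$ for normal populations with $\lambda$ bounded away from zero.

Non-normal populations have also been studied for $p=O(N)$. El Karoui and Kösters (2011) showed that the radial law of an elliptical population affects ridge type estimators and discriminant rules. Adomaityte, Sicuro and Vivo (2023) derived the limiting error of regularized linear classifiers for isotropic scale mixtures by the replica method. Yaakoubi et al. (2026) described the score as a non-normal projection plus an independent normal variable, under a concentration assumption and partly heuristically; see also T. Zhang et al. (2026). All these approximations are non-random.

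We give one approximation, with error $O(N^{-1/2+\varepsilon})$, which is valid from $p\asymp N$ to arbitrarily large $p$. It holds under conditions B1–B5 below. These require comparable sample sizes, spectral bounds, moments and a small-ball bound, but no structural model and no concentration of quadratic forms. The estimated parameter (1.2) is covered when $p/N$ exceeds a constant. The approximation has a random cut-off point, and we show that the randomness cannot in general be removed when $p$ is of order $N^2$ or larger. This range contains the one considered by Hyodo (2009).

Section 2 gives the approximation and its error bound. Section 3 treats examples and sharpness, and Section 4 concludes. The lemmas are proved in the Appendix.

## §2. Approximation of EPMC for RTLDA

Write an observation from $\Pi_i$ as $x=\mu_i+\Sigma_i^{1/2}y$, where $Ey=0$ and $Eyy'=I$. The law of $y$ may depend on $i$ and $p$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\mathrm{ch}_j$ for the $j$-th largest eigenvalue. For constants $K\ge1$, $q\ge4$ and for $i=1,2$, we assume the following.

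- **B1:** $N\le K\min(N_1,N_2,p)$ and $K^{-1}\le n\lambda\le K\sqrt{Np}$.
- **B2:** $\operatorname{tr}\Sigma_i\ge p/K$, $\operatorname{tr}\Sigma_i^2\le Kp$, $\|\Sigma_i\|^2\le Kp/N$ and $\delta'\Sigma_i\delta\le K\delta'\delta$.
- **B3:** $n\lambda+\sum_{j>N}\mathrm{ch}_j(\Sigma_i)\ge p/K$.
- **B4:** $\|u'y\|_q\le K$ for every unit vector $u$.
- **B5:** $\|(1+|Py|^2)^{-1}\|_q\le K/l$ for every orthogonal projection $P$ of rank $l\ge\sqrt p$.

Condition B3 holds for a fixed $\lambda$ when $p\asymp N$. If $p\ge4K^3N$, it follows from B2 for every $\lambda$, with $2K$ in place of $K$. The size of $\delta'\delta$ is unrestricted. We treat $x\in\Pi_1$; the other case follows by exchanging the groups.

Put
$$\eta=\frac{n\lambda}p,\qquad \gamma=\sqrt{\frac Np},\qquad b=\frac{N\delta}{\sqrt p},\qquad L=1+\gamma|\delta|,\qquad s_1=1,\quad s_2=-1.$$
For $x\in\Pi_i$, let $z=(x-\mu_i)/\sqrt p$, and let $\langle\cdot\rangle_i$ denote expectation over such a $z$. Define a matrix $Q$ and a function $d$ by
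$$Q^{-1}=I+\sum_iN_i\langle zz'/d\rangle_i,\qquad d=d(z)=\eta+z'Qz.\tag{2.1}$$
With $h_i=1/\langle1/d\rangle_i$ and $m_i=h_i\langle z/d\rangle_i$, set
$$\theta=\Big\{I+\sum_iN_i\Big\langle\frac{(z-m_i)(z-m_i)'}d\Big\rangle_i\Big\}^{-1}\{b+N(m_1-m_2)\},\qquad \beta_i=m_i'\theta+\frac{s_iNh_i}{N_i}.\tag{2.2}$$
Finally, let $\Omega$ solve the linear equation
$$\Omega=Q\sum_iN_i\Big\langle zz'\,\frac{(\beta_i-z'\theta)^2+z'\Omega z}{d^2}\Big\rangle_iQ.\tag{2.3}$$
These are matrix counterparts of the scalar equations of Adomaityte et al. (2023). An equation of the form (2.1) also appears in the work of Niu et al. (2025) on row sampling.

**Lemma 1.** *Equation (2.1) has a unique positive definite solution. Equation (2.3) has a unique symmetric solution, and it is positive semidefinite.*

Let $z_{ij}$ be the standardized sample vectors, $z_0$ the standardized new observation from $\Pi_1$, and $Z$ an independent $N(0,1)$ variable. Put $\sigma^2(z)=z'\Omega z$ and
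$$\Psi(t)=\Pr\{\theta'z_0+\sigma(z_0)Z\le t\},$$
$$T=\frac12\theta'\Big(\frac bN-m_1-m_2\Big)-\frac N2\Big(\frac{\hat h_1-\eta}{N_1}-\frac{\hat h_2-\eta}{N_2}\Big),\qquad \hat h_i=\frac{N_i}{\sum_j1/d(z_{ij})}.$$
Let $T_0$ be the constant obtained from $T$ by writing $h_i$ for $\hat h_i$. Our approximation is
$$ce(2|1)\approx\Psi(-T),\qquad e(2|1)\approx E[\Psi(-T)].$$

Fix $0<\varepsilon<1/20$. For non-random $a$, we write $X=\mathcal O(a)$ if, for every $r\ge1$, we have $\|X\|_r\le Ca$ whenever $q\ge q_0(r,\varepsilon)$ and $N\ge N_0$. The positive constants $C$, $c$ and $N_0$ depend only on $K$, $r$ and $\varepsilon$. Such bounds can be added, multiplied and conditionally averaged. We also use the auxiliary vector
$$w=\Big(I+\eta^{-1}\sum_{i,j}z_{ij}z_{ij}'\Big)^{-1}\Big(b+\eta^{-1}\sum_{i,j}\beta_iz_{ij}\Big).$$

**Lemma 2.** *Assume B1–B5.*

(i) *The event $\mathcal A=\{\hat\lambda\ge\lambda/2\}$ satisfies $1_{\mathcal A^c}=\mathcal O(1/N)$, and on $\mathcal A$,*
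$$(N\hat\lambda/p)W_r=w'z_0+T+\mathcal O(\gamma L^2N^{-1/2}\log N).$$

(ii) *The variables $w'z_0$, $\theta'z_0$ and $\sigma(z_0)$ are $\mathcal O(\gamma L)$. Both $T$ and $T_0$ are at least $cL^2+\mathcal O(L)$.*

**Lemma 3.** *Assume B1–B5 and $L\le N^\varepsilon$, and let $\hat\Psi(t)=\Pr(w'z_0\le t\mid\text{samples})$. For $N\ge N_0$:*

(i) *$\Psi$ gives mass at most $C(u/\gamma+1/N)$ to every closed interval of length $u\ge0$.*

(ii) *$\sup_t|\hat\Psi(t)-\Psi(t)|=\mathcal O(N^{9\varepsilon-1/2})$.*

We now combine the lemmas. By Lemma 2, on $\mathcal A$ the event $W_r\le0$ forces a variable of size $\mathcal O(L+L^2N^{-1/2}\log N)$ to exceed $cL^2$. The same is true of the events defining $\Psi(-T)$ and $\Psi(-T_0)$. Markov's inequality gives
$$ce(2|1)+\Psi(-T)+\Psi(-T_0)=\mathcal O(L^{-1/\varepsilon}+N^{-1}).\tag{2.4}$$
All three quantities are therefore $\mathcal O(1/N)$ if $L>N^\varepsilon$.

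If $L\le N^\varepsilon$, put $u=\gamma N^{3\varepsilon-1/2}$. Lemma 2(i) and Markov's inequality give
$$\hat\Psi(-T-u)-\mathcal O(1/N)\le ce(2|1)\le\hat\Psi(-T+u)+\mathcal O(1/N).$$
By Lemma 3, both sides equal $\Psi(-T)+\mathcal O(N^{9\varepsilon-1/2})$. Renaming $\varepsilon$, and enlarging $C$ to cover $N<N_0$, we obtain the main result.

**Theorem 1.** *For every $\varepsilon>0$ and $r\ge1$ there is $q=q(\varepsilon,r)$ such that, under B1–B5,*
$$\|ce(2|1)-\Psi(-T)\|_r\le CN^{-1/2+\varepsilon},\qquad |e(2|1)-E[\Psi(-T)]|\le CN^{-1/2+\varepsilon}.$$
*The constant $C$ depends only on $K$, $\varepsilon$ and $r$.*

Next we ask when $T$ may be replaced by $T_0$. Let
$$\vartheta=\max_i\big\|\,|x_{i1}-\mu_i|^2-\operatorname{tr}\Sigma_i\big\|_4.$$
By Lemma A.2 and (A.2), $z'(I-Q)z=\mathcal O(\gamma^2)$. So $d$ is within $\vartheta/p+C\gamma^2$, in $L^4$, of the constant $\eta+\operatorname{tr}\Sigma_i/p\ge1/K$. Since $1/d=\mathcal O(1)$, the standard deviation of $1/d$ is at most $C(\vartheta/p+\gamma^2)$. Also $\hat h_i=\mathcal O(1)$, because a harmonic mean is at most the arithmetic mean. Hence
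$$E|T-T_0|\le CN^{-1/2}(\vartheta/p+\gamma^2).$$
Lemma 3(i), or (2.4) if $L>N^\varepsilon$, now gives
$$E|\Psi(-T)-\Psi(-T_0)|\le C\{\vartheta/(N\sqrt p)+p^{-1/2}+N^{-1}\}.\tag{2.5}$$
Since B2 and B4 imply $\vartheta\le Cp$, we have the following.

**Corollary 1.** *Under B1–B5 with $q$ sufficiently large in terms of $\varepsilon$,*
$$|e(2|1)-\Psi(-T_0)|\le E|ce(2|1)-\Psi(-T_0)|\le C\Big(N^{-1/2+\varepsilon}+\frac{\vartheta}{N\sqrt p}\Big).$$
*The last term tends to zero if $p=o(N^2)$. It is $O(N^{-1/2})$ if $p=O(N)$, and $O(N^{-1})$ for normal populations, whatever the size of $p$.*

## §3. Examples

### 3.1. Populations satisfying B4 and B5

For any given $q$, the following standardized vectors $y$ satisfy B4 and B5 with $K$ independent of $p$.

(a) Any mixture, finite or not, of laws $N_p(\nu,\Upsilon)$ with $|\nu|\le C$ and $cI\le\Upsilon\le CI$. Here B4 is immediate, and B5 follows from Anderson's inequality and the negative moments of $\chi^2_l$. The matrices $\Upsilon$ need not be proportional or commute.

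(b) A vector with independent components whose moments of order $4q$ are bounded. Rosenthal's inequality gives B4. Lemma B.26 of Bai and Silverstein (2010) gives $E|y'Py-l|^{2q}\le Cl^q$. Hence $\Pr(|Py|^2<l/2)\le Cl^{-q}$, and B5 follows.

(c) A vector from (a) or (b) multiplied by an independent $R>0$ with $ER^2=1$ and with $ER^q$ and $ER^{-2q}$ bounded. This includes multivariate $t$ distributions with more than $q$ degrees of freedom.

### 3.2. Scale mixtures of normal distributions

Let $\Sigma_1=\Sigma_2=\Sigma$ and $y=Ry^*$, where $y^*\sim N_p(0,I)$. The variable $R>0$ is independent of $y^*$ and has a fixed law, with $ER^2=1$ and all positive and negative moments finite. Put $H=1/ER^{-2}$, and let $H_i$ be the harmonic mean of the values of $R^2$ in the $i$-th sample. With $a_j=\operatorname{tr}\Sigma^j/p$, $\Delta_0=\delta'\delta/p$ and $\Delta_1=\delta'\Sigma\delta/p$, define
$$\xi_N=-\frac{\sqrt p\,\{\Delta_0+a_1(H_2/N_2-H_1/N_1)\}}{2\{\Delta_1+NHa_2/(N_1N_2)\}^{1/2}},\qquad \Phi_R(t)=E\Phi(t/R).$$

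**Theorem 2.** *In this model, use (1.2), and assume B2, $N\le K\min(N_1,N_2)$, $N\to\infty$ and $N\|\Sigma\|^2/p\to0$. Then $ce(2|1)-\Phi_R(\xi_N)\to0$ in probability.*

**Proof.** We have $\gamma\to0$, and B1–B5 eventually hold for each $q$, with a larger $K$. By passing to subsequences, we may assume that $L\to\infty$ or that $L$ is bounded. In the first case $\xi_N\to-\infty$ in probability, and (2.4) applies.

Let $L$ be bounded. Symmetry gives $m_i=0$ and $\theta=Qb$. By Lemma A.2, $0\le I-Q\le C\gamma^2\Sigma$. Hence
$$b'\theta/N=N\Delta_0+O(\gamma^2),\qquad \theta'z_0=b'z_0+o_p(\gamma).$$
Moreover $\eta=a_1/\sqrt p=o(\gamma)$ and $d=a_1R^2+\mathcal O(\gamma^2+p^{-1/2})$. Therefore
$$T=\tfrac N2\{\Delta_0+a_1(H_2/N_2-H_1/N_1)\}+o_p(\gamma),\qquad \frac{\beta_i-z'\theta}d=\frac{s_iNH}{N_iR^2}+\mathcal O(\gamma).$$
Since $z'\Omega z=\mathcal O(\gamma^2)$, equation (2.3) shows that $\Omega$ lies between the two matrices
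$$(1\pm o(1))\frac{N^3H}{N_1N_2p}\,Q\Sigma Q.$$
As $\|I-Q\|\to0$ and $\|\Sigma\|^2=o(p)$, Chebyshev's inequality gives $z_0'Q\Sigma Qz_0=R^2a_2+o_p(1)$. Thus $\theta'z_0+\sigma(z_0)Z=\nu RZ^*+o_p(\gamma)$, where $Z^*\sim N(0,1)$ is independent of $R$ and
$$\nu^2=(N^2/p)\{\Delta_1+NHa_2/(N_1N_2)\}\ge c\gamma^2.$$
Hence $\sup_t|\Psi(t)-\Phi_R(t/\nu)|\to0$. Since $-T/\nu=\xi_N+o_p(1)$, Theorem 1 completes the proof. $\square$

When $R\equiv1$, $\xi_N$ is the $\xi$ of Hyodo (2009), with $a_j$ in place of its limit. His conditions give $\|\Sigma\|^2=O(p^{1/3})$ and $N=o(p^{1/2})$. So Theorem 2 contains his theorem for comparable, growing sample sizes, and removes the requirement $\delta'\delta\asymp p$.

When $R$ is not constant, the behaviour is different. For $N_1=N_2$, the delta method gives
$$\sqrt N(H_2-H_1)\xrightarrow{d}N\big(0,\,4H^4\operatorname{Var}(R^{-2})\big).$$
Substituting this into $\xi_N$ gives the following.

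**Corollary 2.** *In Theorem 2, let $R$ be non-constant, $\Sigma=I$ and $N_1=N_2$. Suppose that $\gamma\,\delta'\delta\to\Delta<\infty$ and $p/N^2\to\kappa\in[0,\infty]$. If $\kappa<\infty$, then*
$$ce(2|1)\xrightarrow{d}\Phi_R\Big(-\frac\Delta{4\sqrt H}+Z\sqrt{\kappa H^3\operatorname{Var}(R^{-2})}\Big).$$
*If $\kappa=\infty$, the limit law puts mass $1/2$ on each of $0$ and $1$. In particular, for $\kappa>0$ no sequence of constants approximates $ce(2|1)$ in probability.*

### 3.3. The order of the error

Consider normal populations with a common covariance matrix. The grand mean is independent of $(\bar x_1-\bar x_2,S)$. Hence $ce(2|1)=\Phi(X+Z/\sqrt N)$, where $X$ is independent of $Z\sim N(0,1)$.

Suppose that $\Psi(-T_0)$ stays away from $0$ and $1$. Then $X$ is bounded in probability by Corollary 1. Conditioning on $X$ shows that $E|ce(2|1)-t|$ is at least of order $N^{-1/2}$, uniformly over constants $t$. Thus the exponent $1/2$ in Corollary 1 cannot be increased. Taking $p/N\to\infty$ in (2.5) shows the same for Theorem 1.

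## §4. Conclusion

Under B1–B5, the conditional error of RTLDA is a normal mixture distribution function evaluated at a random cut-off point, up to $O(N^{-1/2+\varepsilon})$. The cut-off point depends on the samples through two harmonic means. Its randomness is negligible for $p=o(N^2)$, and for normal populations at every $p$. For non-normal populations it can determine the error once $p$ reaches the order $N^2$. We have not optimized the number of moments required, and bounded or severely unbalanced sample sizes are not covered.

## Appendix

The proofs use leave-one-out identities and a monotone fixed point argument of a kind familiar in random matrix theory; see El Karoui and Kösters (2011) and Louart and Couillet (2018). The proof of Lemma 3 adapts the coupling and recursive smoothing arguments of Stein's method (see Chen and Röllin (2010)) to the law of $w'z_0$ given the samples.

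### A.1. Preliminary results

Number the standardized sample vectors $z_1,\dots,z_N$. Let $i(k)$ be the group of $z_k$, and write $k\in i$ if $i(k)=i$. The operator $E_k$ integrates over $z_k$ alone, for $k=0,\dots,N$. Put
$$\omega=\gamma L,\qquad \Gamma=\gamma^2(\Sigma_1+\Sigma_2),\qquad [u]=(u'\Gamma u)^{1/2}.$$
By B1 and B2,
$$\gamma\le C,\quad \eta\le C\gamma,\quad \|\Gamma\|\le C\gamma,\quad \operatorname{tr}\Gamma^2\le C\gamma^2N,\quad [b]\le C\omega\sqrt N,\quad \langle zz'\rangle_i\le\Gamma/N.\tag{A.1}$$
Condition B4 and Minkowski's inequality give $\||Bz|\|_q\le K\||Bz|\|_2$ for every matrix $B$. Hence, for a fixed vector $u$ and a fixed symmetric matrix $A$,
$$u'z=\mathcal O([u]/\sqrt N),\qquad |z|=\mathcal O(1),\qquad [Az]=\mathcal O(\gamma\|A\|).\tag{A.2}$$
We also apply (A.2) conditionally, when $u$ and $A$ are independent of $z$. For a function $\phi$, the Cauchy–Schwarz inequality gives
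$$|u'\langle z\phi\rangle_i|\le[u]\langle\phi^2\rangle_i^{1/2}/\sqrt N,\qquad [A\langle z\phi\rangle_i]\le C\gamma\|A\|\langle\phi^2\rangle_i^{1/2}/\sqrt N.\tag{A.3}$$
If $0\le B\le C\Gamma$, then $|u-(I+B)^{-1}u|^2\le u'Bu$, and so
$$[(I+B)^{-1}u]\le C[u].\tag{A.4}$$

Define $\psi_i=(\beta_i-z'\theta)/d$ and
$$\mathcal F(A)=\Big\{I+\sum_iN_i\Big\langle\frac{zz'}{\eta+z'Az}\Big\rangle_i\Big\}^{-1},$$
$$\mathcal TA=Q\sum_iN_i\Big\langle zz'\,\frac{z'Az}{d^2}\Big\rangle_iQ,\qquad \Omega_0=Q\sum_iN_i\langle zz'\psi_i^2\rangle_iQ.$$

**Proof of Lemma 1.** The map $\mathcal F$ is increasing, and $0<\mathcal F(0)\le\mathcal F(A)\le I$ for $A\ge0$. Its iterates from $I$ therefore decrease to a positive definite fixed point.

Suppose that $0\le A\le tB$, $t\ge1$ and $\mathcal F(B)\ge cI$. Then $t\mathcal F(A)^{-1}\ge\mathcal F(B)^{-1}+(t-1)I$, and so
$$\mathcal F(A)\le\frac t{1+c(t-1)}\,\mathcal F(B).\tag{A.5}$$
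For two fixed points $A$ and $B$, this forces the least $t\ge1$ with $A\le tB$ to equal $1$. Uniqueness follows by symmetry.

The map $\mathcal T$ preserves order, and
$$\mathcal TQ\le Q-Q^2\le\{1-\mathrm{ch}_p(Q)\}Q.\tag{A.6}$$
Hence $\Omega=\Omega_0+\mathcal T\Omega$ has the unique solution $\sum_{j\ge0}\mathcal T^j\Omega_0\ge0$. $\square$

**Lemma A.1.** *The variables below are functions of $z_0,\dots,z_N$.*

(i) *Let $X$ take values in a Euclidean space. Suppose that for each $k\ge1$ it differs by $\mathcal O(a)$ from a variable not depending on $z_k$. Then $X-E(X\mid z_0)=\mathcal O(a\sqrt N)$.*

(ii) *Let $X_k=\mathcal O(a)$ for $k=1,\dots,N$. Suppose that for each $j\ge1$, $j\ne k$, the variable $X_k$ differs by $\mathcal O(a/\sqrt N)$ from one not depending on $z_j$. Then $\sum_k(X_k-E_kX_k)=\mathcal O(a\sqrt N\log N)$.*

**Proof.** For Hilbert space valued martingale differences $Y_k$ and $r\ge2$, the inequality of Burkholder (1988) gives $\|\sum Y_k\|_r\le C_r(\sum\|Y_k\|_r^2)^{1/2}$. Applying it to the Doob martingale of $X$ proves (i).

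For (ii) we follow the bisection argument of Bousquet, Klochkov and Zhivotovskiy (2020). We may assume $E_kX_k=0$. Bisect $\{1,\dots,N\}$ repeatedly, down to single points. For a block $B\ni k$, let $X_k^B$ be $X_k$ with the $z_j$, $j\in B\setminus\{k\}$, integrated out.

For the full block, the $X_k^B$ are independent and centred given $z_0$, so their sum is $\mathcal O(a\sqrt N)$. If $B'$ is one half of $B$, the variables $X_k^{B'}-X_k^B$, $k\in B'$, are independent and centred given all vectors outside $B'$. Each is $\mathcal O(a\sqrt{|B|/N})$, as in (i), so their sum is $\mathcal O(a|B|/\sqrt N)$. Each of the $O(\log N)$ levels thus contributes $\mathcal O(a\sqrt N)$. $\square$

Let $\mathcal Q$ be the convex set of matrices $A$ with $0\le A\le I$ and $\operatorname{tr}(I-A)\le N$.

**Lemma A.2.** *Uniformly in $A\in\mathcal Q$, we have $(\eta+z'Az)^{-1}=\mathcal O(1)$ and $I\le\mathcal F(A)^{-1}\le I+C\Gamma$. Moreover $Q\in\mathcal Q$. In particular $1/d=\mathcal O(1)$, $Q\ge cI$ and $I-Q\le C\Gamma$.*

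**Proof.** By the Cauchy–Schwarz inequality, for a $p\times p$ matrix $B\ge0$,
$$\operatorname{tr}B\ge cp,\ \ \operatorname{tr}B^2\le Kp\quad\Longrightarrow\quad \#\{j:\mathrm{ch}_j(B)\ge c/2\}\ge c^2p/(4K).\tag{A.7}$$
The first claim is immediate if $\eta\ge1/(2K)$. Otherwise B3 gives
$$\operatorname{tr}\Sigma_iA\ge\sum_{j>N}\mathrm{ch}_j(\Sigma_i)\ge p/(2K).$$
Apply (A.7) to $\Sigma_i^{1/2}A\Sigma_i^{1/2}$. Since $\eta\ge1/(Kp)$, we get $\eta+z'Az\ge c(1+|Py|^2)/p$ for a projection $P$ of rank at least $cp$, and B5 applies.

The bound on $\mathcal F(A)^{-1}$ then follows from (A.2). Finally, (2.1) gives $\operatorname{tr}(I-Q)=\sum_iN_i\langle z'Qz/d\rangle_i\le N$. $\square$

Put $G=(I+\eta^{-1}\sum_kz_kz_k')^{-1}$, which belongs to $\mathcal Q$. For $u\in\mathbb R^p$ and $\tau\in\mathbb R^2$, define
$$w(u,\tau)=G\Big(u+\eta^{-1}\sum_k\tau_{i(k)}z_k\Big),\qquad \alpha_k(u,\tau)=\frac{\tau_{i(k)}-z_k'w(u,\tau)}\eta.$$
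Subscripts on $G$ and $w$ indicate deleted observations. Let $D_k=\eta+z_k'G_kz_k$ and $d_k=d(z_k)$. Then $1/D_k=\mathcal O(1)$. Suppressing $(u,\tau)$, the Sherman–Morrison formula gives
$$G=G_k-\frac{G_kz_kz_k'G_k}{D_k},\qquad \alpha_k=\frac{\tau_{i(k)}-z_k'w_k}{D_k},\qquad w=w_k+\alpha_kG_kz_k=u+\sum_j\alpha_jz_j.\tag{A.8}$$

**Lemma A.3.** *We have $\|EG_k-Q\|\le C\gamma/\sqrt N$ and $D_k-d_k=\mathcal O(\gamma/\sqrt N)$.*

**Proof.** Let $\bar G=EG\in\mathcal Q$. For a unit vector $u$, both $u'z_k$ and $u'G_kz_k$ are $\mathcal O(\sqrt{\gamma/N})$. Thus $\|\bar G-EG_k\|\le C\gamma/N$. Deleting $z_j$ changes $z_k'G_kz_k$ by $\mathcal O(\gamma^2/N)$. Lemma A.1(i), with $z_k$ held fixed, gives
$$D_k=\eta+z_k'\bar Gz_k+\mathcal O(\gamma/\sqrt N).$$
Take expectations in $I=G+\sum_kz_kz_k'G_k/D_k$. Replace $D_k$ by $\eta+z_k'\bar Gz_k$, and then $EG_k$ by $\bar G$. Testing against unit vectors shows that each summand changes by at most $C\gamma^2N^{-3/2}$ in norm. Hence $\|\bar G-\mathcal F(\bar G)\|\le C\gamma/\sqrt N$.

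Let $t\ge1$ be the least number with $\bar G\le tQ$ and $Q\le t\bar G$. By Lemma A.2 and (A.5), both inequalities remain true with $t$ replaced by
$$\frac{(1+C\gamma/\sqrt N)\,t}{1+c(t-1)}.$$
Hence $t-1\le C\gamma/\sqrt N$, and both claims follow. $\square$

**Lemma A.4.** *Let $u,\tau$ be non-random and $a=|\tau|+[u]/\sqrt N$. For the full sample and for every fixed subsample,*
$$\alpha_k(u,\tau)=\mathcal O(a),\qquad [w(u,\tau)-u]=\mathcal O(\gamma a\sqrt N).$$
*In particular $[Gu]=\mathcal O([u])$.*

**Proof.** Let $J_k$ be the minimum over $v$ of
$$|v-u|^2+\eta^{-1}\sum_{j\le k}(\tau_{i(j)}-z_j'v)^2,$$
attained at $v^{(k)}$. Then $J_0=0$ and
$$J_k-J_{k-1}=\frac{(\tau_{i(k)}-z_k'v^{(k-1)})^2}{\eta+z_k'Az_k},$$
where $A\in\mathcal Q$ depends only on the earlier observations. Also $[v^{(k-1)}]^2\le2[u]^2+CJ_{k-1}$. Conditioning on the earlier observations gives
$$\|J_k\|_r\le(1+C/N)\|J_{k-1}\|_r+Ca^2.$$
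Thus $J_N=\mathcal O(Na^2)$ and $[w(u,\tau)]=\mathcal O(a\sqrt N)$. The same argument applies to subsamples, so (A.8) gives $\alpha_k=\mathcal O(a)$.

Now $[w-w_k]=\mathcal O(\gamma a)$, so $[w-Ew]=\mathcal O(\gamma a\sqrt N)$ by Lemma A.1(i). Finally, $Ew-u=\sum_kE(\alpha_kz_k)$, and (A.3) gives $[Ew-u]\le C\gamma a\sqrt N$. $\square$

From now on, $w$ and $\alpha_k$ without arguments refer to $(u,\tau)=(b,\beta)$, in agreement with Section 2. Equation (2.2) is equivalent to
$$N_i\langle\psi_i\rangle_i=s_iN,\qquad \theta=b+\sum_iN_i\langle z\psi_i\rangle_i.\tag{A.9}$$
The matrix inverted in (2.2) lies between $I$ and $Q^{-1}$. So (A.3), (A.4) and Lemma A.2 give
$$c\le h_i\le C,\quad [m_i]\le C\gamma/\sqrt N,\quad [\theta]\le C\omega\sqrt N,\quad |m_i'\theta|\le C\omega,\quad |\beta|\le CL.\tag{A.10}$$
By Lemma A.4,
$$\alpha_k=\mathcal O(L),\qquad [w]=\mathcal O(\omega\sqrt N),\qquad [w-w_k]=\mathcal O(\omega).\tag{A.11}$$

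**Lemma A.5.** *Let $\zeta_k=\alpha_kz_k-E_k(\alpha_kz_k)$. Then*
$$w-\theta=Q\sum_k\zeta_k+\varrho,\qquad [\varrho]=\mathcal O(\omega).$$
*For non-random $u$, both $u'(w-\theta)$ and $u'(w_k-\theta)$ are $\mathcal O(L[u])$.*

**Proof.** With $i=i(k)$, (A.8) gives
$$E_k(\alpha_kz_k)=\langle z\psi_i\rangle_i-\langle zz'/d\rangle_i(w-\theta)+\langle z\phi_k\rangle_i,$$
where
$$\phi_k(z)=\frac{z'(w-w_k)}d+(\beta_i-z'w_k)\Big(\frac1{\eta+z'G_kz}-\frac1d\Big).$$
By Lemma A.3 and (A.11), $\langle\phi_k^2\rangle_i^{1/2}=\mathcal O(\omega/\sqrt N)$. Sum over $k$ and use (2.1) and (A.9). This gives the identity with $\varrho=Q\sum_k\langle z\phi_k\rangle_{i(k)}$.

By (A.3) and (A.4), $[\varrho]=\mathcal O(\omega)$ and $u'\varrho=\mathcal O(\omega[u])$. Hence $|u'(Ew-\theta)|\le C\omega[u]$. Also $u'(w-w_k)=\mathcal O(L[u]/\sqrt N)$ by Lemma A.4. Lemma A.1(i) now gives the last assertion. $\square$

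For $z_0$ from either population, put
$$F=z_0'(w-\theta),\quad F_k=z_0'(w_k-\theta),\quad \nabla_k=F-F_k,\quad g_k=z_0'Q\zeta_k,\quad V=\sum_kg_k\nabla_k.$$
Then $F=\sum_kg_k+z_0'\varrho=\mathcal O(\omega)$. The variables $g_k$, $\nabla_k$ and $z_0'\varrho$ are $\mathcal O(\omega/\sqrt N)$.

**Lemma A.6.** *We have $V=\sigma^2(z_0)+\mathcal O(\omega^2N^{-1/2}\log N)$. In particular $\sigma(z_0)=\mathcal O(\omega)$.*

**Proof.** Put $\epsilon_N=\omega^2N^{-1/2}\log N$, $\rho_k=\beta_{i(k)}-z_k'w_k$ and
$$X_k=(z_0'Qz_k)(z_0'G_kz_k)\rho_k^2/d_k^2=\mathcal O(\omega^2/N).$$
By (A.3), $z_0'QE_k(\alpha_kz_k)=\mathcal O(\omega/N)$. Together with Lemma A.3, this gives $V=\sum_kX_k+\mathcal O(\epsilon_N)$.

*Step 1: concentration.* Fix $j\ne k$, and put $i=i(k)$ and $v=G_{kj}z_j$. By (A.8), for every $z$,
$$z_0'G_kz=z_0'G_{kj}z-\alpha^\circ v'z,\qquad \beta_i-z'w_k=\beta_i-z'w_{kj}-\alpha^*v'z.\tag{A.12}$$
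Here $\alpha^\circ=\mathcal O(\gamma/\sqrt N)$ and $\alpha^*=\mathcal O(L)$ do not depend on $z$ or $z_k$, and $v'z_k=\mathcal O(\gamma/\sqrt N)$. So deleting $z_j$ changes $X_k$ by $\mathcal O(\omega^2N^{-3/2})$. Lemma A.1(ii) gives $V=\sum_kE_kX_k+\mathcal O(\epsilon_N)$.

Next insert (A.12) into $E_kX_k$ and expand in $v'z$. The terms of degree at least two are $\mathcal O(\omega^2/N^2)$. The two linear terms have the forms
$$\alpha^\circ z_j'G_{kj}\langle z\phi^\circ\rangle_i\qquad\text{and}\qquad\alpha^*z_j'G_{kj}\langle z\phi^*\rangle_i,$$
where $\phi^\circ=\mathcal O(\gamma L^2/\sqrt N)$ and $\phi^*=\mathcal O(\gamma^2L/N)$ do not depend on $z_j$. By (A.2) and (A.3), these terms are also $\mathcal O(\omega^2/N^2)$. Lemma A.1(i) now gives
$$V=\sum_kE(X_k\mid z_0)+\mathcal O(\epsilon_N).\tag{A.13}$$

*Step 2: the mean.* Write $G_k=Q+(EG_k-Q)+(G_k-EG_k)$ in $X_k$. By Lemma A.3, the second term contributes $\mathcal O(\omega^2N^{-3/2})$ to $E(X_k\mid z_0)$. The third contributes $E\{(z_0'Qz_k)(z_0'Y)\mid z_0\}$, where
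$$Y=E\{\rho_k^2d_k^{-2}(G_k-EG_k)z_k\mid z_k\}.$$
Hold $z_k$ and a vector $u$ fixed. By Lemmas A.4 and A.1(i), the standard deviation of $u'G_kz_k$ is at most $C[u][z_k]/\sqrt N$. Therefore
$$|u'Y|\le C[u][z_k]N^{-1/2}\{E(\rho_k^4d_k^{-4}\mid z_k)\}^{1/2}.$$
Taking $u=\Gamma Y$ and using $[\Gamma Y]\le C\gamma[Y]$ gives $[Y]=\mathcal O(\omega^2/\sqrt N)$. So the third contribution is also $\mathcal O(\omega^2N^{-3/2})$.

Let $\Lambda=E(w-\theta)(w-\theta)'$. Lemma A.5 and (A.11) give $[Ew_k-\theta]\le C\omega$ and $F^2-F_k^2=\mathcal O(\omega^2/\sqrt N)$. Hence
$$E(\rho_k^2\mid z_k)=(\beta_i-z_k'\theta)^2+z_k'\Lambda z_k+\mathcal O(L^2/\sqrt N).$$
Thus (A.13) becomes $V=z_0'(\Omega_0+\mathcal T\Lambda)z_0+\mathcal O(\epsilon_N)$.

*Step 3: identification.* Since $E_k(g_kF_k)=0$,
$$z_0'\Lambda z_0=E(F^2\mid z_0)=E(V\mid z_0)+\mathcal O(\epsilon_N).$$
So $\Xi=\Lambda-\Omega_0-\mathcal T\Lambda$ satisfies $z_0'\Xi z_0=\mathcal O(\epsilon_N)$ under both populations, and $V=z_0'\Lambda z_0+\mathcal O(\epsilon_N)$. By (A.2),
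$$\pm\mathcal T\Xi\le C\epsilon_NQ\Gamma Q\le C\epsilon_NQ.$$
By (A.6), $\pm\mathcal T^j\Xi\le C\epsilon_N(1-c)^{j-1}Q$ for $j\ge1$. Since $\Lambda-\Omega=\sum_{j\ge0}\mathcal T^j\Xi$, we conclude that $z_0'(\Lambda-\Omega)z_0=\mathcal O(\epsilon_N)$. $\square$

### A.2. Proof of Lemma 2

*Step 1: an exact representation.* Let $\mathsf Z=(z_1,\dots,z_N)$, and let $\mathsf Y$ be the $N\times2$ matrix of group indicators. Define
$$M=N^{-1}\mathsf Y'(\eta I+\mathsf Z'\mathsf Z)^{-1}\mathsf Y,\qquad\text{so that}\qquad (M\tau)_i=N^{-1}\sum_{k\in i}\alpha_k(0,\tau).$$
The Cauchy–Schwarz inequality gives
$$\tau'M\tau\ge\frac{|\mathsf Y\tau|^4}{N(\eta|\mathsf Y\tau|^2+|\mathsf Z\mathsf Y\tau|^2)}.$$
The group means satisfy $|\bar z_i|=\mathcal O(N^{-1/2})$, so $\|M^{-1}\|=\mathcal O(1)$.

Hence, for $t\in\{-1,1\}^2$, the equations $\sum_{k\in i}\alpha_k(b,\tau)=t_iN$, $i=1,2$, have a unique solution $\tau=\tau(t)$. By linearity and Lemma A.4, $\tau(t)$ and $\alpha_k(b,\tau(t))$ are $\mathcal O(L)$. Put $v=w(b,\tau(t))$. Averaging the definition of $\alpha_k$ over each group gives
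$$\tau_i=\bar z_i'v+\eta t_iN/N_i,\qquad \eta\,\alpha_k(b,\tau)=\eta t_iN/N_i-(z_k-\bar z_i)'v.\tag{A.14}$$
Substitute this in $v=b+\sum_k\alpha_k(b,\tau)z_k$. With $\mathcal R(\lambda)=\lambda(S+\lambda I)^{-1}$, we obtain
$$v=\mathcal R(\lambda)b_t,\qquad b_t=b+N(t_1\bar z_1+t_2\bar z_2).$$
Moreover, (A.14) gives $(n/p)v'Sv\le\eta^2\sum_k\alpha_k(b,\tau)^2$. That is,
$$|S^{1/2}(S+\lambda I)^{-1}b_t|^2=\mathcal O(\eta NL^2/\lambda).\tag{A.15}$$
Writing $b_+=b_{(1,-1)}$ and $b_-=b_{(-1,-1)}$, we have from (1.1)
$$(N\hat\lambda/p)W_r=\{z_0+b_-/(2N)\}'\mathcal R(\hat\lambda)b_+.\tag{A.16}$$

*Step 2: the estimated ridge parameter.* We have $n\hat a_1=\sum_k|z_k|^2-\sum_iN_i|\bar z_i|^2$ and $E\hat a_1\ge1/K$. Hence $\hat\lambda-\lambda=\mathcal O(\lambda/\sqrt N)$ and $1_{\mathcal A^c}=\mathcal O(1/N)$. Also
$$\mathcal R(\hat\lambda)-\mathcal R(\lambda)=(\hat\lambda-\lambda)S(S+\hat\lambda I)^{-1}(S+\lambda I)^{-1}.$$
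On $\mathcal A$ we have $(S+\hat\lambda I)^{-1}\le2(S+\lambda I)^{-1}$ and $\|S^{1/2}(S+\hat\lambda I)^{-1}\|\le\lambda^{-1/2}$. By (A.15),
$$N^{-1}b_-'\{\mathcal R(\hat\lambda)-\mathcal R(\lambda)\}b_+=\mathcal O(\eta L^2/\sqrt N),\qquad |\{\mathcal R(\hat\lambda)-\mathcal R(\lambda)\}b_+|=\mathcal O(\sqrt\eta\,L).$$
Both $\eta$ and $\|\Gamma\|$ are at most $C\gamma$. So replacing $\mathcal R(\hat\lambda)$ by $\mathcal R(\lambda)$ in (A.16) costs $\mathcal O(\gamma L^2/\sqrt N)$.

Let $\hat\beta=\tau(1,-1)$ and $\hat w=w(b,\hat\beta)$. By (A.14), the expression left after this replacement is
$$\hat w'z_0+\frac{b'\hat w}{2N}-\frac12\sum_i\Big(\hat\beta_i-\frac{\eta s_iN}{N_i}\Big).\tag{A.17}$$

*Step 3: the cut-off point.* By Lemma A.3, for $k\in i$,
$$\alpha_k=\psi_i(z_k)-X_k+\mathcal O(\omega/\sqrt N),\qquad X_k=z_k'(w_k-\theta)/d_k=\mathcal O(\omega).$$
Deleting $z_j$ changes $X_k$ by $\mathcal O(\omega/\sqrt N)$. Lemma A.5 and (A.10) give
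$$E_kX_k=m_i'(w_k-\theta)/h_i=\mathcal O(\omega/\sqrt N).$$
Hence, by Lemma A.1(ii),
$$N^{-1}\sum_{k\in i}\alpha_k=N^{-1}\sum_{k\in i}\psi_i(z_k)+\mathcal O(\omega N^{-1/2}\log N).$$

Let $\beta_i^*=m_i'\theta+s_iN\hat h_i/N_i$. Then $\beta^*-\beta=\mathcal O(N^{-1/2})$. By (A.8) and Lemmas A.3 and A.4,
$$M=\operatorname{diag}\{N_i/(N\hat h_i)\}+\mathcal O(\gamma).$$
Adding $\{M(\beta^*-\beta)\}_i$ to the preceding average therefore gives
$$N^{-1}\sum_{k\in i}\alpha_k(b,\beta^*)=s_i-N^{-1}\sum_{k\in i}\frac{(z_k-m_i)'\theta}{d_k}+\mathcal O(\omega N^{-1/2}\log N).$$
The summands on the right are independent, centred and $\mathcal O(\omega)$, so their average is absorbed in the error. Multiplying by $M^{-1}$ gives
$$\hat\beta=\beta^*+\mathcal O(\omega N^{-1/2}\log N).$$

Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$. Then $\hat w-w=\sum_j(\hat\beta_j-\beta_j)w(0,e_j)$, with coefficients $\mathcal O(LN^{-1/2}\log N)$. By Lemma A.4,
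$$z_0'w(0,e_j)=\mathcal O(\gamma),\qquad \frac{b'w(0,e_j)}N=\frac1N\sum_k\alpha_k(0,e_j)\,b'z_k=\mathcal O(\omega).$$
Lemma A.5 gives $b'(w-\theta)/N=\mathcal O(\gamma L^2/\sqrt N)$. Substituting these bounds in (A.17) proves (i).

The first part of (ii) follows from (A.10), (A.11) and Lemma A.6. By (2.2), (A.3) and (A.4), we have $b'\theta/N\ge c(L-1)^2-C\omega$. The other terms of $T$ and $T_0$ are $\mathcal O(L)$. This proves (ii). $\square$

### A.3. Proof of Lemma 3

(i) Put $B=\langle yy'\psi_1^2\rangle_1$ and $l=\lceil\sqrt p\,\rceil$. For any projection $P$ of rank $l$, (A.9), the Cauchy–Schwarz inequality and B5 give
$$1\le\langle\psi_1\rangle_1^2\le(K/l)\langle(1+|Py|^2)\psi_1^2\rangle_1\le(K/l)(CL^2+\operatorname{tr}PB).$$
Since $L^2\le N^{2\varepsilon}=o(l)$, we get $\operatorname{tr}PB\ge l/(2K)$. Hence $B\ge P^*/(2K)$ for a projection $P^*$ of rank greater than $p-l$.

Let $A=\Sigma_1^{1/2}Q\Sigma_1^{1/2}$. By B2 and (A.7), $A$ has at least $cp$ eigenvalues above $c$. The matrix $AP^*A$ differs from $A^2$ by a matrix of rank less than $l$, so it has the same property with a smaller $c$. Writing $z_0=\Sigma_1^{1/2}y_0/\sqrt p$, we obtain
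$$\sigma^2(z_0)\ge z_0'\Omega_0z_0\ge N_1p^{-2}y_0'ABAy_0\ge c\gamma^2|Py_0|^2/p$$
for a projection $P$ of rank at least $cp$.

An interval of length $u$ has conditional mass at most $u/\sigma(z_0)$. Use this bound when $|Py_0|\ge1$, and note that $\Pr(|Py_0|<1)\le C/p$. Condition B5 then gives (i). By Markov's inequality it also gives, for $q\ge1/(2\varepsilon)$,
$$\Pr\{\sigma(z_0)<\gamma N^{-\varepsilon}\}\le C/N.\tag{A.18}$$

(ii) Put
$$\mathcal D=\sup_t|\hat\Psi(t)-\Psi(t)|,\qquad \sigma=\sigma(z_0),\qquad \chi=1\{\sigma\ge\gamma N^{-\varepsilon}\},\qquad \varsigma=\gamma N^{7\varepsilon-1/2}.$$
Fix $t$. Let $\varphi$ equal $1$ on $(-\infty,t]$, equal $0$ on $[t+\varsigma,\infty)$, and be linear in between. For each $z_0$ with $\chi=1$, let $f$ be the bounded solution of
$$\sigma^2f'(v)-vf(v)=\varphi(\theta'z_0+v)-E\{\varphi(\theta'z_0+\sigma Z)\mid z_0\}.\tag{A.19}$$
For unit variance and a test function with values in $[0,1]$, the solution and its derivative are bounded by $2$ (Chen, Goldstein and Shao (2011), Lemma 2.4). Scaling, and differentiating (A.19), give almost everywhere
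$$|f|\le\frac2\sigma,\qquad |f'|\le\frac2{\sigma^2},\qquad |f''(v)|\le\frac2{\sigma^3}+\frac{2|v|}{\sigma^4}+\frac{1\{t\le\theta'z_0+v\le t+\varsigma\}}{\varsigma\sigma^2}.\tag{A.20}$$
Since $F=\sum_kg_k+z_0'\varrho$,
$$\begin{aligned}\sigma^2f'(F)-Ff(F)={}&(\sigma^2-V)f'(F)-z_0'\varrho\,f(F)-\sum_kg_kf(F_k)\\&+\sum_kg_k\{f(F_k)-f(F)+\nabla_kf'(F)\}.\end{aligned}\tag{A.21}$$
We multiply (A.21) by $\chi$ and apply $E_0$, keeping the samples fixed. By Lemmas A.5 and A.6, the first two terms contribute $\mathcal O(N^{4\varepsilon-1/2}\log N)$.

*The third term.* Put $u_k=QE_0\{z_0\chi f(F_k)\}$, which does not depend on $z_k$, and $X_k=\alpha_kz_k'u_k$. Then
$$E_0\{\chi g_kf(F_k)\}=X_k-E_kX_k.$$
By (A.3) and (A.20), $[u_k]\le CN^{\varepsilon-1/2}$, so $X_k=\mathcal O(N^{2\varepsilon-1})$.

Deleting $z_j$ changes $\alpha_k$ by $\mathcal O(L/\sqrt N)$ and $F_k$ by $\mathcal O(\omega/\sqrt N)$. By (A.3) and the bound on $f'$, it changes $u_k$ by $\mathcal O(N^{3\varepsilon-1})$ in the norm $[\,\cdot\,]$. Thus it changes $X_k$ by $\mathcal O(N^{4\varepsilon-3/2})$. By Lemma A.1(ii), the third term contributes $\mathcal O(N^{4\varepsilon-1/2}\log N)$.

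*The fourth term.* We use Taylor's formula together with
$$U=\sum_k|g_k|\nabla_k^2=\mathcal O(\gamma^3N^{3\varepsilon-1/2}),\qquad |F|+\max_k|\nabla_k|=\mathcal O(\omega).$$
The first two terms in the bound for $f''$ contribute $\mathcal O(N^{8\varepsilon-1/2})$. For the last term, consider the event
$$U\le\gamma^3N^{4\varepsilon-1/2},\qquad \max_k|\nabla_k|\le\varsigma.$$
The indicator of its complement is $\mathcal O(1/N)$, and $\chi U/(\varsigma\sigma^2)=\mathcal O(1)$. So the complement contributes $\mathcal O(1/N)$. On the event itself, $\chi U/(\varsigma\sigma^2)\le N^{-\varepsilon}$. By (i), its contribution is at most
$$N^{-\varepsilon}E_0\,1\{t-\varsigma\le w'z_0\le t+2\varsigma\}\le N^{-\varepsilon}(2\mathcal D+CN^{7\varepsilon-1/2}).$$

*Conclusion.* Combining these bounds with (A.18) and (A.19), we have
$$|E_0\varphi(w'z_0)-E\varphi(\theta'z_0+\sigma Z)|\le2N^{-\varepsilon}\mathcal D+\mathcal O(N^{8\varepsilon-1/2}).$$
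Apply this at $t$ and at $t-\varsigma$, and use (i). For each $t$ we get
$$|\hat\Psi(t)-\Psi(t)|\le2N^{-\varepsilon}\mathcal D+Y_t,$$
where $Y_t=\mathcal O(N^{8\varepsilon-1/2})$, with constants not depending on $t$.

Let $t_j$ be the $j/N$ quantile of $\Psi$, for $j=1,\dots,N-1$. By (i), the jumps of $\Psi$ are at most $C/N$. Monotonicity therefore gives
$$\mathcal D\le2N^{-\varepsilon}\mathcal D+\max_jY_{t_j}+C/N.$$
Using moments of order at least $1/\varepsilon$, we have $\max_jY_{t_j}=\mathcal O(N^{9\varepsilon-1/2})$. For large $N$ we have $2N^{-\varepsilon}\le1/2$, and (ii) follows. $\square$
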